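\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx,array}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Cstar}{\mathcal{C}^{*}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\tuple}[1]{\langle #1\rangle}
\DeclareMathOperator{\Cdim}{Cdim}
\DeclareMathOperator{\mist}{mist}
\DeclareMathOperator{\poly}{poly}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{On the Random-Oracle Separation for Mistake-Bounded\\ Language Generation: A Proof by Double Counting}
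\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In mistake-bounded language generation, a generator is charged for each output that is not an unseen element of the target language~\cite{KPR26}. Li, Han, Shi, Jiang and Gao~\cite{LHS26} showed that limiting oracle access can raise this charge from zero to an exponential. Almost surely over a random oracle, their collection has closure dimension zero and an unbounded generator that never errs, while each uniform polynomial-query generator $G$ makes more than $2^{c_G\lambda}$ expected mistakes on some target of every large seed length $\lambda$, for a constant $c_G>0$. We give a short, self-contained proof of their theorem, with the same collection, horizon, range of exponents and order of quantifiers. The lower bound comes from counting pairs of a seed and a leaf of the generator's decision tree. This count replaces both the planted-oracle coupling and the randomly stopped predictor of the original proof.
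\end{abstract}

\section{Introduction}\label{sec:intro}

A generator watches an enumeration of an unknown language and tries to name elements that have not yet appeared. Kleinberg and Mullainathan~\cite{KM24} proved that it can eventually succeed whenever the candidates form a countable collection of infinite languages. Kleinberg, Peale and Reingold~\cite{KPR26} asked how many mistakes it must make along the way.

The answer can depend sharply on the generator's resources. Li, Han, Shi, Jiang and Gao~\cite{LHS26} proved that, relative to a random oracle, it can be zero for an unbounded generator and exponential for every uniform generator with polynomially many queries per output. Their proof passes through a prediction game, which they analyze by coupling executions on two oracles. We show that their theorem follows from a direct count in the generation game itself.

\paragraph{The object.}
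View the random oracle $H$ as a table with one row for each seed $b$ and one column for each index $i$. A seed $b\in\bits^\lambda$ has $\lambda$-bit entries in its row, and its language is the graph of that row:
\[
 L_b=\{\tuple{\lambda,i,H(b,i)}:i\in\N\}.
\]
The collection $\Cstar$ of~\cite{LHS26} consists of all these languages.

\paragraph{Main result.}
Theorem~\ref{thm:main} below is Theorem~3.9 of~\cite{LHS26}; our contribution is its proof. For almost every $H$, it gives the following.
\begin{itemize}
\item \textbf{Unbounded access.} The closure dimension of $\Cstar$ is zero, and one generator avoids all mistakes on all targets and all complete distinct enumerations.
\item \textbf{Polynomial-query access.} For each uniform polynomial-query generator $G$ there is $c_G>0$ with the following property. At every large length $\lambda$, some target, listed in order of index, causes more than $2^{c_G\lambda}$ expected mistakes among the first $2(\lceil2^{c_G\lambda}\rceil+1)$ outputs.
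\end{itemize}

\subsection{Technique overview}

\paragraph{Zero columns settle the easy side.}
At each length, almost surely infinitely many columns are entirely zero. Each of them supplies a point lying in every language of that length. These points make every closure infinite, and a generator can output them without ever asking which seeds fit the examples.

\paragraph{A leaf leaves most rows unqueried.}
Once its coins are fixed, the generator computes a given output by a decision tree. If it has made at most $T$ queries, each path avoids all but $T$ of the $2^\lambda$ rows. When the target is an avoided row, the examples, the queried entries and the entry being guessed all occupy distinct cells of the table, so they are independent. Summing over leaves and avoided rows shows that, in any one round, the generator succeeds on at most $T+1$ targets in expectation.

\paragraph{One convergent series fixes the oracle.}
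By linearity, the expected fraction of valid outputs within the horizon is exponentially small in $\lambda$. The sum of these fractions over all lengths therefore has finite expectation, so the fractions tend to zero almost surely.

\subsection{Computational context}

The closest work is~\cite{LHS26}, which contains the only earlier proof of the theorem that we know. Table~\ref{tab:comparison} lists the steps that we remove. Two ingredients have direct counterparts there. Agreement of all rows is used in their Lemma~3.4 for the first output; we observe that it suffices for the whole easy side. The estimate $(T+1)2^{-\lambda}$ for a uniform seed is that of their Lemma~3.2, and our leaf weights are the distribution of their shadow transcript. The difference is that we compute with these weights directly. There is then no second oracle whose distribution must be checked, and no pair of executions to keep in agreement.

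\begin{table}[ht]
\centering\small
\caption{The two proofs of the separation. Numbers in the middle column refer to~\cite{LHS26}.}
\label{tab:comparison}
\smallskip
\begin{tabularx}{\textwidth}{@{}>{\raggedright\arraybackslash}p{.16\textwidth}>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}p{.25\textwidth}@{}}
\toprule
Task & Original proof & This paper\\
\midrule
Easy side & Agreement events for all seed sets, cases on the version space, and a version-space search (3.1, 3.4) & Zero columns\\[3pt]
One output & Planted oracle, shadow run, coupling, and a conditional guessing bound (3.2) & A sum over leaves and seeds\\[3pt]
Many outputs & Low-mistake seed--oracle pairs and reduction to a randomly stopped predictor (3.6, 3.7) & Linearity of expectation\\[3pt]
Fixed oracle & Fraction of easy seeds, a Markov threshold, and Borel--Cantelli (3.8) & A series with finite mean\\
\bottomrule
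\end{tabularx}
\end{table}

Bounding the probability of each fixed transcript from below and then summing is an established method in cryptography. It underlies Patarin's coefficients~H technique~\cite{Pat08}, its presentation by Chen and Steinberger~\cite{CS14}, and Bernstein's analysis of cipher block chaining~\cite{Ber05}. Our count is an elementary instance of that method. The pseudorandomness of a secretly keyed random oracle is textbook material~\cite{BS}, and discarding one null set per machine is familiar from Bennett and Gill~\cite{BG81}. We invoke no result from these works.

For finite languages, Jimenez, Kozachinskiy and Opazo~\cite{JKO26} give polynomial-time generators with polynomially many mistakes for several Boolean families. Assuming one-way functions, they also rule out such a generator for disjunctions of three literals. That lower bound concerns running time, which is unrestricted in the theorem studied here.

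\paragraph{Scope.}
As in~\cite{LHS26}, the separation is relative to a random oracle, queries are classical, and the exponent depends on the generator.

\paragraph{Organization.}
Section~\ref{sec:prelim} recalls the definitions, and Section~\ref{sec:separation} contains the entire proof. Section~\ref{sec:schedules} applies the same count to other enumeration orders. Section~\ref{sec:discussion} notes where the hypotheses enter.

\section{Model and preliminaries}\label{sec:prelim}

The definitions in this section follow~\cite{LHS26}. We write $\N=\{1,2,\dots\}$.

\subsection{Mistake-bounded generation}

\begin{definition}[Generation game]
A game at length $\lambda$ is given by an infinite target language $L$ and a \emph{complete distinct enumeration} $\sigma=(x_1,x_2,\dots)$, which lists each element of $L$ once. In round $t=0,1,\dots$, the generator $G$ has seen $1^\lambda,x_1,\dots,x_t$ and outputs a string $a_t$. It may keep state and use private coins, and it gets no feedback. The output is \emph{valid} if $a_t\in L\setminus\{x_1,\dots,x_t\}$, and is a \emph{mistake} otherwise. The number of mistakes in rounds $0,\dots,W-1$ is $\mist_{<W}(G,L,\sigma)$.
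\end{definition}

\begin{definition}[Uniform polynomial-query generator]
Such a generator is one probabilistic oracle Turing machine $G$, used for all lengths, targets and oracles, together with a polynomial $q_G$. In every game, whatever the oracle and coins, its computation of $a_t$ halts after at most $q_G(\lambda,t)$ queries.
\end{definition}

The subscript $G$ on $\P$ or $\E$ refers to the generator's coins, which are independent of the oracle.

\subsection{Closure dimension}

\begin{definition}[Closure dimension~\cite{LRT25}]
Let $F$ be a finite set contained in some language of a collection $\mathcal C$. Its \emph{closure} is the intersection of all languages of $\mathcal C$ that contain it. The \emph{closure dimension} $\Cdim(\mathcal C)$ is the supremum of $|F|$ over the nonempty such sets with finite closure, and is zero if there are none.
\end{definition}

\subsection{The oracle and its languages}

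\begin{definition}[Graph collection]
The random oracle has independent entries $H(b,i)$, one for each nonempty binary string $b$ and each $i\in\N$, with $H(b,i)$ uniform on $\bits^{|b|}$. \emph{Row $b$} consists of the entries $H(b,\cdot)$. Put
\[
 E(b,i)=\tuple{|b|,i,H(b,i)},\qquad L_b=\{E(b,i):i\in\N\},\qquad \Cstar=\{L_b:|b|\ge1\},
\]
using a self-delimiting tuple encoding with $i$ in binary. The targets at length $\lambda$ are the $L_b$ with $b\in\bits^\lambda$. The \emph{canonical game on $L_b$} uses the enumeration $\sigma_b=(E(b,1),E(b,2),\dots)$.
\end{definition}

Whether $a_t$ is valid is decided by a finite computation and at most one further entry of $H$. This event is thus a countable union of cylinders in the oracle and coins, and is measurable.

\section{The separation}\label{sec:separation}

We prove one lemma for each side of the separation and then deduce the theorem.

\begin{lemma}[Zero columns]\label{lem:easy}
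Almost surely, $\Cdim(\Cstar)=0$ and an unbounded generator makes no mistake on any target under any complete distinct enumeration.
\end{lemma}

\begin{proof}
Call $i$ a \emph{zero column at length $\lambda$} if $H(b,i)=0^\lambda$ for all $b\in\bits^\lambda$. For fixed $\lambda$, these events are independent over $i$ and have the same probability $2^{-\lambda2^\lambda}>0$. So, almost surely, each of the countably many lengths has infinitely many zero columns. Each such column gives a point $\tuple{\lambda,i,0^\lambda}$ common to all targets at length $\lambda$.

All languages containing a given nonempty set have the same seed length, which is written in each of its elements. The closure of the set therefore contains infinitely many common points, and $\Cdim(\Cstar)=0$. The generator scans for the first zero column at length $\lambda$ whose point has not been revealed, and outputs that point. The scan halts because only finitely many points have been revealed, and the output is valid.
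\end{proof}

\begin{lemma}[Few targets are served in one round]\label{lem:count}
Fix $\lambda\ge1$ and $t\ge0$. Suppose that in every game at length $\lambda$, for all oracles and coins, $G$ completes rounds $0,\dots,t$ with at most $T$ queries in total. Then
\[
 \sum_{b\in\bits^\lambda}\P_{H,G}\bigl[a_t\text{ is valid in the canonical game on }L_b\bigr]\le T+1.
\]
\end{lemma}

\begin{proof}
It suffices to prove the bound for each fixed setting of the coins.

\smallskip
\textbf{The tree.}
Rounds $0,\dots,t$ are described by a finite decision tree that depends on neither $b$ nor $H$. An internal node reads either the value $y_s$ of the next example $\tuple{\lambda,s,y_s}$, or the answer to a query not yet asked on the path. It has one child for every string of the appropriate length. Each leaf is labeled with the output $a_t$. (If some sequence of values would make $G$ exceed $T$ queries or run forever, end that path with a malformed output. This changes no actual game.)

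Give a leaf $\ell$ the weight $w(\ell)=2^{-n}$, where $n$ is the number of bits read on its path. This is the probability that a uniformly random descent from the root ends at $\ell$, so $\sum_\ell w(\ell)=1$.

\smallskip
\textbf{The count.}
Fix a leaf $\ell$ and a seed $b\in\bits^\lambda$ whose row is not queried on the path to $\ell$. In the game on $L_b$, the examples on this path come from $H(b,1),\dots,H(b,t)$, and the queries go to distinct entries outside row $b$. Reaching $\ell$ thus prescribes the values of distinct entries of $H$, and has probability $w(\ell)$. The label of $\ell$ is valid only if it has the form $\tuple{\lambda,j,y}$ with $j>t$ and $H(b,j)=y$. Since $\ell$ fixes $j$ and $y$, this prescribes one further entry. By independence,
\begin{equation}\label{eq:pair}
 \P_H\bigl[\text{the game on $L_b$ reaches $\ell$ and $a_t$ is a mistake}\bigr]\ge w(\ell)\,(1-2^{-\lambda}).
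\end{equation}
Every leaf has at least $2^\lambda-T$ such seeds. Summing \eqref{eq:pair} over these pairs $(\ell,b)$ gives
\[
 \sum_{b\in\bits^\lambda}\P_H\bigl[a_t\text{ is a mistake on }L_b\bigr]\ge(2^\lambda-T)(1-2^{-\lambda})\ge2^\lambda-(T+1).\qedhere
\]
\end{proof}

\begin{theorem}[The separation of {\cite[Theorem~3.9]{LHS26}}]\label{thm:main}
For almost every oracle $H$, the following statements hold together.
\begin{enumerate}
\item[\textup{(i)}] \textup{\textbf{(Recognition.)}} Each $L_b$ is infinite. Given $b$ and access to $H$, it can be enumerated in polynomial time, and whether $x\in L_b$ can be decided with one query in time $\poly(|b|+|x|)$.
\item[\textup{(ii)}] \textup{\textbf{(Unbounded access.)}} $\Cdim(\Cstar)=0$. An unbounded generator, which outputs only points common to all targets of the given length, makes no mistake on any target under any complete distinct enumeration.
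\item[\textup{(iii)}] \textup{\textbf{(Polynomial-query access.)}} Each uniform polynomial-query generator $G$ has a constant $c_G>0$ such that, for all sufficiently large $\lambda$,
\[
 \max_{b\in\bits^\lambda}\E_G\bigl[\mist_{<W}(G,L_b,\sigma_b)\bigr]>2^{c_G\lambda},
 \qquad\text{where } W=2\bigl(\lceil2^{c_G\lambda}\rceil+1\bigr).
\]
\end{enumerate}
If $q_G(\lambda,t)\le r(\lambda)(t+1)^d$ for a polynomial $r$ and an integer $d\ge0$, then $c_G$ may be any number in $(0,1/(d+1))$ chosen before $H$.
\end{theorem}

\begin{proof}
For (i), the strings $E(b,i)$ are distinct, and each is computed with one query in time $\poly(|b|+\log i)$. To test $x$, parse its index $i$ and compare $x$ with $E(b,i)$. Part~(ii) is Lemma~\ref{lem:easy}, with the generator built in its proof.

For (iii), there are countably many machines, so it is enough to prove the claim almost surely for one $G$. Choose $r$, $d$ and $c=c_G$ as in the last sentence of the theorem; every polynomial $q_G$ admits such a choice. The first $W$ rounds use at most $T=r(\lambda)W^{d+1}$ queries. Let
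\[
 v_\lambda(H)=\frac1{W2^\lambda}\sum_{t=0}^{W-1}\ \sum_{b\in\bits^\lambda}\P_G\bigl[a_t\text{ is valid in the canonical game on }L_b\bigr]
\]
be the average fraction of valid outputs. Lemma~\ref{lem:count} and $W\le6\cdot2^{c\lambda}$ give
\begin{equation}\label{eq:mean}
 \E_H[v_\lambda]\le(T+1)2^{-\lambda}\le\bigl(6^{d+1}r(\lambda)+1\bigr)\,2^{-(1-c(d+1))\lambda}.
\end{equation}
Since $c(d+1)<1$, the nonnegative series $\sum_\lambda v_\lambda$ has finite expectation. Hence it converges almost surely, and $v_\lambda\to0$. As soon as $v_\lambda\le1/2$, the expected number of mistakes, averaged over the seeds, is
\[
 (1-v_\lambda)W\ge W/2>2^{c\lambda}.
\]
Some seed attains at least the average.
\end{proof}

\begin{remark}[Most targets are hard]
The seeds with at most $W/2$ expected mistakes form a fraction at most $2v_\lambda$ of all seeds. Thus \eqref{eq:mean} also yields the joint seed--oracle bound of~\cite[Proposition~3.7]{LHS26}. For fixed $0<\gamma<1-c(d+1)$, the series $\sum_\lambda2^{\gamma\lambda}v_\lambda$ still has finite expectation, so this fraction is almost surely $o(2^{-\gamma\lambda})$.
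\end{remark}

\section{Beyond the canonical order}\label{sec:schedules}

Theorem~4.2 of~\cite{LHS26} extends the lower bound to index orders drawn in advance, independently of the seed, the oracle and the generator's coins. The count covers these orders, and also orders that react to the play.

\begin{definition}[Transcript-adaptive scheduler]
A \emph{transcript-adaptive scheduler} chooses the index $i_s$ of each example $x_s=E(b,i_s)$, never repeating an index. The choice is a measurable function of $\lambda$, the earlier examples and outputs, and private randomness independent of $b$, $H$ and the generator's coins. The scheduler has no other access to $b$ or $H$.
\end{definition}

\begin{proposition}[The same bound for other orders]
Fix a countable family of transcript-adaptive schedulers. Almost surely, Theorem~\ref{thm:main}\textup{(iii)} holds for every scheduler in the family in place of the canonical order, with the same $c_G$. The expectation now includes the scheduler's randomness, and the threshold on $\lambda$ may depend on the scheduler.
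\end{proposition}

\begin{proof}
In the proof of Lemma~\ref{lem:count}, fix the scheduler's randomness as well. Each index $i_s$ is determined by the values read earlier on the path, so the tree still depends on neither $b$ nor $H$. Along a fixed path, the examples come from the distinct entries $H(b,i_1),\dots,H(b,i_t)$, and a valid output has index $j\notin\{i_1,\dots,i_t\}$. Hence \eqref{eq:pair} and the lemma hold as before. The proof of Theorem~\ref{thm:main}(iii) now applies to each of the countably many generator--scheduler pairs.
\end{proof}

\section{Discussion}\label{sec:discussion}

\paragraph{Where the hypotheses enter.}
Both lemmas use only that distinct oracle entries are independent and uniform. The query cap bounds the number of rows that a path can touch. Uniformity supplies a countable family of generators fixed before the oracle; their computability plays no part in the count.

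\paragraph{What the argument does not give.}
The tree must not depend on $H$, so the proof does not cover oracle-dependent advice. It also says nothing about replacing $H$ by an explicit function. The dependence of $c_G$ on $G$ cannot be removed, as shown in~\cite[Appendix~C]{LHS26}.

\begin{thebibliography}{LHS$^+$26}

\bibitem[Ber05]{Ber05}
D.~J. Bernstein.
A short proof of the unpredictability of cipher block chaining.
Manuscript, 2005.

\bibitem[BG81]{BG81}
C.~H. Bennett and J.~Gill.
Relative to a random oracle $A$, $\mathrm{P}^A\ne\mathrm{NP}^A\ne\text{co-NP}^A$ with probability~1.
\emph{SIAM Journal on Computing}, 10(1):96--113, 1981.

\bibitem[BS]{BS}
D.~Boneh and V.~Shoup.
\emph{A Graduate Course in Applied Cryptography}.
Online book draft.

\bibitem[CS14]{CS14}
S.~Chen and J.~Steinberger.
Tight security bounds for key-alternating ciphers.
In \emph{EUROCRYPT}, 2014.

\bibitem[JKO26]{JKO26}
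H.~Jimenez, A.~Kozachinskiy, and V.~Opazo.
Polynomial-time mistake-bounded language generation.
arXiv:2606.16077, version of December 2026.

\bibitem[KM24]{KM24}
J.~Kleinberg and S.~Mullainathan.
Language generation in the limit.
In \emph{NeurIPS}, 2024.

\bibitem[KPR26]{KPR26}
J.~Kleinberg, C.~Peale, and O.~Reingold.
Mistake-bounded language generation.
arXiv:2605.10809, 2026.

\bibitem[LHS$^+$26]{LHS26}
X.~Li, A.~Han, D.~Shi, J.~Jiang, and J.~Gao.
On computational hardness of mistake-bounded language generation: A random-oracle query separation.
arXiv:2608.05029, 2026.

\bibitem[LRT25]{LRT25}
J.~Li, V.~Raman, and A.~Tewari.
Generation through the lens of learning theory.
In \emph{COLT}, 2025.

\bibitem[Pat08]{Pat08}
J.~Patarin.
The ``coefficients H'' technique.
In \emph{Selected Areas in Cryptography}, 2008.

\end{thebibliography}

\end{document}
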